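# When Is Censoring Free? Robust Inventory and Pricing Strategy under Censored and Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demand is autocorrelated, a stockout hides the number needed for the next forecast. Gundem and Qi (2025) describe the optimal pricing and inventory policy as a function of the whole current run of stockouts, and they observe a profit gap relative to an oracle that sees demand. We ask how large this cost of censoring is when the demand shocks are known only through their conditional mean and a bound on their time-averaged variance. For first-order autoregressive demand, it is exactly zero. A firm that sees only sales can guarantee the same profit as the oracle, with pricing, covariates, carryover, lead times and fixed ordering costs. It does so by taking the oracle's action at a single pessimistically imputed demand, however long the stockout lasts. For perishable products we give the policy in closed form for autoregressions of any order. There, censoring is free at all cost parameters if and only if the discounted forecast filter has gain at most one. Finally, we compute the cost of censoring exactly when mean absolute deviation replaces variance, and we find its largest relative size when the shock distribution is known.

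## 1 Introduction

Firms set prices and stock levels from demand forecasts, and they build those forecasts from sales. Sales and demand differ whenever the shelf empties. If demand has inertia, a firm that sells out today loses both today's customers and the accuracy of tomorrow's forecast.

Gundem and Qi (2025) study this problem in a joint pricing and inventory model. They characterize the optimal policy through one Q-function for each number of consecutive stockouts, and they assume that this number is bounded. Their Appendix C explains why filling in the missing demand with a single number cannot restore the Markov property. Their experiments show a gap between the best censored policy and an oracle, which they interpret as the cost of censoring.

This leaves two questions. *How large is the cost of censoring? Can one imputed number be enough for optimal decisions, even though it is not a sufficient statistic?* We answer both for a firm that has a model of mean demand but does not know the distribution of the shocks. This position is natural under censoring, since the upper tail is the part of the distribution that sales describe least well.

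### 1.1 Motivating Example

A bakery faces demand $D_t=20+0.8D_{t-1}+\varepsilon_t$, where the shocks have mean zero and standard deviation 10. A lost sale costs 4 and an unsold loaf costs 1. An oracle that observes demand would follow Scarf (1958) and bake 7.5 loaves more than its forecast. Its worst-case expected cost is 20 per day, and no policy guarantees less.

The bakery sees only sales. Suppose that on each day when it runs short, it records demand as sales plus 12.5, and that it otherwise behaves like the oracle. We show that its worst-case cost is also 20 per day.

The conclusion depends on what is known about the shocks. If the number 10 bounds their mean absolute deviation and the discount factor is 0.95, the oracle can guarantee 25 per day. The best guarantee from sales is then about 88.

### 1.2 Problem Statement, Main Results and Contributions

We compare the best performance that can be guaranteed from censored observations with the best that can be guaranteed from full observations. We obtain three results.

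(i) **An Exact Equivalence.** Under a bound on the discounted average variance of the shocks, the two guarantees coincide in a general pricing and inventory model with first-order autoregressive demand (Theorem 1). One fully observed Bellman equation solves the censored problem. No bound on consecutive stockouts is needed, and the policy's memory does not grow during a stockout.

(ii) **A Closed-Form Rule and a Sharp Boundary.** For a perishable product with linear demand of any order, we give a necessary and sufficient condition for censoring to be free at all cost parameters (Theorem 2). Under this condition the bakery's rule is minimax optimal, even if the shocks are known to be i.i.d. For first-order demand with coefficient $\rho$ and discount factor $\gamma$, the condition is $\gamma\rho^2\le1$.

(iii) **The Cost without Variance Ambiguity.** For a perishable product with first-order demand and bounded mean absolute deviation, censoring multiplies the minimax shortage cost by exactly $1/(1-\gamma\rho)$. This factor is also the supremum of the censored-to-oracle cost ratio over known shock distributions (Theorem 3).

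### 1.3 Literature Review

For Markov demand with a known law, Bensoussan, Çakanyıldırım and Sethi (2007) formulate the censored newsvendor as a partially observed control problem. Mansourifard, Javidi and Krishnamachari (2017) give an exponentially large dynamic program for it and compare heuristics numerically with the full-observation bound. Together with Gundem and Qi (2025), these are the closest models to ours. They do not determine the size of the gap to the oracle.

Robust inventory control with dependent demand includes Carrizosa, Olivares-Nadal and Ramírez-Cobo (2016) for autoregressions, and Xin and Goldberg (2015) and Leng et al. (2026) for martingales. Their decisions condition on realized demand. Besbes and Muharremoglu (2013) and Lugosi, Markakis and Neu (2017) study how censoring affects the order of regret against a fixed stock level. Hssaine and Sinclair (2024), Kumar and Mouchtaki (2026) and Chen, Jin and Qin (2026) quantify what censored offline data lose under independent demand. To our knowledge, no earlier work proves equality of the censored and uncensored robust values under dependent demand.

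We borrow several ideas. The passage from a budget to a penalty follows Hansen and Sargent (2008). Inserting a worst-case state estimate into a full-information policy is the certainty equivalence principle of Whittle (1981) and Başar and Bernhard (1995), although partial observation generally lowers the value in their settings. Carrying a dual variable in place of a belief is familiar from repeated games (De Meyer 1996). Theorem 2 starts from Scarf's quadratic bound. For random-walk demand, its rule is closely related to delta modulation (Gersho 1972) and to the gradient method of Huh and Rusmevichientong (2009).

## 2 Problem Formulation

### 2.1 Underlying Decision Process and Preliminaries

A firm sells $m\ge1$ products. In period $t$ it observes a state $W_t\in\mathcal W$, such as covariates, inventories and outstanding orders. It then takes an action $A_t\in\mathcal A$, such as prices and order quantities. Both spaces are compact metric spaces. Demand lies in a compact convex set $\mathcal D\subset\mathbb R^m$ and follows

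$$D_t=\mu_t+\varepsilon_t,\qquad \mu_t=\mu(W_t,A_t,D_{t-1}),\qquad \mu(w,a,d)=\theta(w,a)+B(w,a)d. \tag{1}$$

The vector $\theta$ and the matrix $B$ are known continuous functions, and $\mu$ takes values in $\mathcal D$. Norms are Euclidean, and $D_{\max}=\max_{x\in\mathcal D}\|x\|$.

The firm earns $R_t=R(W_t,A_t,D_t)$, where $R$ is continuous and $|R|\le R_{\max}$. The next state is drawn from a weakly continuous kernel $K(\cdot\mid W_t,A_t,D_t)$. The initial values $(W_0,D_{-1})=(w_0,d_0)$ are known, and $\gamma\in(0,1)$.

A *demand law* $\nu$ specifies the conditional distribution of each $D_t$, which must have mean $\mu_t$. This distribution is a Borel function of a private random seed and of the history of states, actions and demands, including $A_t$.

### 2.2 The Observed Process

In place of $D_t$, the firm observes a set $I_t=I(W_t,A_t,D_t)$ of demands consistent with its records.

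**Assumption 1 (Censoring).** The set $I(w,a,x)\subseteq\mathcal D$ is compact, convex and contains $x$. It is a Borel function of $(w,a,x)$ for the Hausdorff metric. On this set, $R(w,a,\cdot)$ is affine and $K(\cdot\mid w,a,\cdot)$ is constant.

**Assumption 2 (Persistence).** $\gamma\|B(w,a)\|_{\rm op}^2\le1$ for all $(w,a)$.

Our running example is the model of Gundem and Qi (2025), with bounded demand, exogenous Markov covariates $X_t$ and an inventory capacity:

$$\begin{aligned}
\mu_t&=\theta_0+\theta_xX_t-\beta P_t+\rho D_{t-1},\\
R_t&=P_t\min(Y_t,D_t)-c_1(D_t-Y_t)^+-c_2O_t-c_3(Y_t-D_t)^+,\\
Y_{t+1}&=\min\{Y_{\max},(Y_t+O_t-D_t)^+\}.
\end{aligned}$$

Here $P_t$, $O_t$ and $Y_t$ are the price, order and inventory. The firm sees sales $Z_t=\min(Y_t,D_t)$, the indicator $\Delta_t=\mathbb I[D_t\le Y_t]$ and $Y_{t+1}$.

Each of these observations is monotone in $D_t$, so the consistent demands form an interval. Let $I_t$ be its closure. It is a single point if $\Delta_t=1$. Otherwise it lies in $[Y_t,D_{\max}]$, so the reward is affine on it, and $Y_{t+1}$ is constant on it. Thus Assumption 1 holds. Assumption 2 is automatic for one product, since an affine map of an interval into itself has slope at most one in absolute value.

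The same argument covers standard lost-sales dynamics, perishability and lead times. A fixed ordering cost is covered by adding a binary coordinate to the action.

### 2.3 The Robust Objective

Policies are Borel functions of the available history and a private random seed. *Oracle policies* $\Pi_{\rm oracle}$ observe past demands. *Censored policies* $\Pi\subseteq\Pi_{\rm oracle}$ observe only states, their own actions and past sets $I_t$. For $\sigma>0$, let

$$J(\pi,\nu)=\mathbb E\sum_{t\ge0}\gamma^tR_t,\qquad S(\pi,\nu)=\mathbb E\sum_{t\ge0}\gamma^t\|\varepsilon_t\|^2,\qquad \bar S=\frac{\sigma^2}{1-\gamma}.$$

The *guaranteed profit* of a policy is

$$\underline J(\pi)=\inf\{J(\pi,\nu):S(\pi,\nu)\le\bar S\}. \tag{2}$$

The constraint bounds the discounted average variance of the shocks under the deployed policy. It admits i.i.d. shocks, volatility clustering and price-dependent variance. For large $\sigma$ it is vacuous, leaving only conditional mean and support restrictions, as in Xin and Goldberg (2015).

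## 3 Characterizing the Optimal Policy under Censoring

### 3.1 A Bellman Equation for the Oracle

We charge nature a price $\phi\ge0$ for variance. We enforce the conditional mean through a multiplier $\lambda$ in the ball $\Lambda_L=\{\lambda:\|\lambda\|\le L\}$. Consider the system

$$\begin{aligned}
U(w,a,x)&=R(w,a,x)+\gamma\int V(w',x)\,K(dw'\mid w,a,x),\\
g(x;w,a,\lambda)&=U(w,a,x)+\phi\|x\|^2-\langle\lambda,x\rangle,\\
Q(w,d;a,\lambda)&=\min_{x\in\mathcal D}g(x;w,a,\lambda)+\langle\lambda,\mu(w,a,d)\rangle-\phi\|\mu(w,a,d)\|^2,\\
V(w,d)&=\max_{a\in\mathcal A,\ \lambda\in\Lambda_L}Q(w,d;a,\lambda).
\end{aligned}\tag{3}$$

Censoring does not appear in (3). Put $M_\phi=(R_{\max}+\phi D_{\max}^2)/(1-\gamma)$.

**Lemma 1.**

(a) System (3) has a unique continuous solution $V_{\phi,L}$, which value iteration computes. It satisfies $|V_{\phi,L}|\le M_\phi$ and increases to a limit $V_\phi$ as $L\to\infty$.

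(b) There is a demand law $\nu_\phi$ such that $J(\pi,\nu_\phi)+\phi S(\pi,\nu_\phi)\le V_\phi(w_0,d_0)$ for every $\pi\in\Pi_{\rm oracle}$.

(c) If $\mathcal D$ contains the ball of radius $r_0>0$ around every value of $\mu$, then $V_{\phi,L}=V_\phi$ for $L\ge2M_\phi/r_0$.

### 3.2 Imputation Strategy

The function $Q$ is quadratic in $d$, with quadratic part $-\phi\|B(w,a)d\|^2$. Assumption 2 therefore implies that

$$d\longmapsto\phi\|d\|^2+\gamma Q(w,d;a,\lambda)\quad\text{is convex.} \tag{4}$$

To interpret (4), suppose nature hides a mean-zero fluctuation $e$ behind a stockout. Today's expected profit is unchanged, because profit is affine in the hidden demand. Tomorrow's forecast is off by $\rho e$. Nature has spent $e^2$ of its budget on a surprise that it could have created tomorrow for $\gamma\rho^2e^2$. It therefore gains nothing by hiding demand.

The next lemma turns this observation into a decision rule. Fix $(w,a,\lambda)$. For a probability measure $q$ on $\mathcal W\times\mathcal A\times\Lambda_L$, let

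$$f(x,q)=R(w,a,x)+\phi\|x\|^2-\langle\lambda,x\rangle+\gamma\int Q(w',x;a',\lambda')\,q(dw',da',d\lambda').$$

**Lemma 2.** Suppose Assumptions 1 and 2 hold, and let $I$ be a set that can be observed after $(w,a)$. There exist $\widehat D\in I$ and a measure $q$ with first marginal $K(\cdot\mid w,a,\widehat D)$ such that

$$f(x,q)\ge g(\widehat D;w,a,\lambda)\qquad\text{for every }x\in I. \tag{5}$$

They can be chosen as Borel functions of $(w,a,\lambda,I)$. Moreover, $\widehat D$ minimizes $g(\cdot\,;w,a,\lambda)$ over $I$, and $q$-almost surely $(a',\lambda')$ maximizes $Q(w',\widehat D;\cdot,\cdot)$.

Thus $\widehat D$ is the least favorable demand consistent with the records, after accounting for what it costs nature. Inequality (5) says that acting on $\widehat D$ protects the firm against every other consistent demand.

### 3.3 Full Algorithm

**Algorithm 1 (Pessimistic imputation, $\pi_{\phi,L}$).**

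1. Solve (3), and choose $(A_0,\lambda_0)$ to maximize $Q(w_0,d_0;\cdot,\cdot)$.
2. After period $t$, obtain $(\widehat D_t,q_t)$ from Lemma 2 applied to $(W_t,A_t,\lambda_t,I_t)$.
3. Observe $W_{t+1}$, and draw $(A_{t+1},\lambda_{t+1})$ from $q_t(\cdot\mid W_{t+1})$.

The action is always greedy for the oracle's Q-function at the imputed state $(W_{t+1},\widehat D_t)$. Randomization serves only to break ties. Beyond the latest period's records, the policy stores one multiplier per product.

**Lemma 3.** Under Assumptions 1 and 2, every demand law satisfies
$$J(\pi_{\phi,L},\nu)+\phi S(\pi_{\phi,L},\nu)\ge V_{\phi,L}(w_0,d_0).$$
If the true conditional mean of $D_t$ is only within distance $\delta$ of $\mu_t$, the same holds after subtracting $(L+2\phi D_{\max})\delta/(1-\gamma)$ from the right side.

## 4 Theoretical Results

We proceed in three layers. The first treats the general model, the second allows longer memory in demand, and the third changes what is known about the shocks.

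### 4.1 Layer 1: Joint Pricing and Inventory Control

**Theorem 1 (Censoring Is Free).** Under Assumptions 1 and 2, for every $\sigma>0$,

$$\sup_{\pi\in\Pi}\underline J(\pi)=\sup_{\pi\in\Pi_{\rm oracle}}\underline J(\pi)=\max_{0\le\phi\le2R_{\max}/\sigma^2}\big\{V_\phi(w_0,d_0)-\phi\bar S\big\}.$$

If $\phi^*$ attains the maximum, then $\underline J(\pi_{\phi^*,L})$ converges to this value as $L\to\infty$. Under the condition of Lemma 1(c), it equals this value for $L\ge2M_{\phi^*}/r_0$.

The proof is in Appendix B. The second part of Lemma 3 applies when $\theta$ and $B$ are estimated from offline data. It bounds the loss in the guarantee linearly in the estimation error, with no dependence on the length of stockout runs.

The generality of Theorem 1 requires the variance bound to be pooled over time. To see this, suppose instead that each conditional variance is at most $\sigma^2$. Let $\mathcal D$ be a wide interval, let the shelf be empty in period 0, and let the only cost be $|D_1-Y_1|$. The oracle guarantees an expected cost of $\sigma$ in period 1. Against a censored firm, nature can take $\varepsilon_0=\pm\sigma$ and then arrange $\rho\varepsilon_0+\varepsilon_1=\pm\sigma\sqrt{1+\rho^2}$, which forces a larger cost. In the next layer, where costs are stationary and stock is chosen freely each period, the equivalence needs no pooling.

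**Managerial insight.** A firm that plans according to (2) cannot improve its guarantee by measuring lost sales. It also has no need for emergency actions whose purpose is to end a stockout and reveal demand.

### 4.2 Layer 2: Perishable Products and Dependence of Any Order

Now let the firm choose a stock level $Y_t$ in each period and observe $(Z_t,\Delta_t)$. It pays $\ell(D_t-Y_t)$, where $\ell(x)=bx^++h(-x)^+$ and $b,h>0$. As in Scarf's formula, demand and stock are real-valued. The conditional mean of demand is

$$\mu_t=\theta_t+\sum_{j=1}^t\rho_jD_{t-j},\qquad\text{with }\sum_{j\ge1}\gamma^{j/2}|\rho_j|<\infty. \tag{6}$$

The known sequence $\theta_t$ absorbs initial conditions and given paths of prices and covariates. Let $\mathrm{Cost}(\pi,\nu)=\mathbb E\sum_t\gamma^t\ell(D_t-Y_t)$. The *minimax cost* of a policy class is $\inf_\pi\sup_{\nu:S\le\bar S}\mathrm{Cost}(\pi,\nu)$.

Define the peak gain and the root-mean-square gain of the discounted forecast filter by

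$$G_\infty=\max_{|z|=1}\Big|\sum_{j\ge1}\gamma^{j/2}\rho_jz^j\Big|,\qquad G_2=\Big(\sum_{j\ge1}\gamma^j\rho_j^2\Big)^{1/2}.$$

The rule of Section 1.1 is

$$Y_t=\theta_t+\sum_{j=1}^t\rho_j\widehat D_{t-j}+\frac{\sigma(b-h)}{2\sqrt{bh}},\qquad \widehat D_t=Z_t+(1-\Delta_t)\frac{\sigma(b+h)}{2\sqrt{bh}}. \tag{7}$$

**Theorem 2 (A Sharp Boundary).** The oracle's minimax cost is $c^*=\sigma\sqrt{bh}/(1-\gamma)$.

(a) If $G_\infty\le1$, rule (7) has worst-case cost $c^*$. Both minimax costs remain equal to $c^*$ if the shocks are restricted to be i.i.d. with variance $\sigma^2$.

(b) Suppose $G_\infty<1$, the true conditional mean is $\mu_t+\delta_t$, and the shocks around this mean satisfy the variance bound. Then rule (7) costs at most
$$c^*+\frac{\sqrt{bh}}{2\sigma(1-G_\infty^2)}\,\mathbb E\sum_t\gamma^t\delta_t^2.$$

(c) Let $p=h/(b+h)$. If $pG_\infty^2+(1-p)G_2^2>1$, the censored minimax cost is strictly greater than $c^*$.

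In particular, censoring is free for all $b,h>0$ if and only if $G_\infty\le1$. For first-order demand and any given $b,h>0$, it is free if and only if $\gamma\rho^2\le1$.

The proof is in Appendix C. The condition $G_\infty\le1$ covers random walks, exponential smoothing and every stationary autoregression with nonnegative coefficients. Stationarity alone is not enough. With $(\rho_1,\rho_2)=(1.2,-0.4)$ and $\gamma=0.9$, we have $G_\infty\ge G_2>1$, so censoring is costly for all $b$ and $h$.

Part (a) also bounds the gap for a known distribution. With i.i.d. Gaussian shocks and $b=h$, the oracle pays $b\sigma\sqrt{2/\pi}$ per period. Rule (7) pays at most $b\sigma$, which is less than 26% more, uniformly over $|\rho|\le1$.

**Managerial insight.** The amount to add to sales after a stockout is the same on the first day of a run as on the tenth. By part (b), errors in the fitted mean raise the cost guarantee only at second order.

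### 4.3 Layer 3: Other Information about the Shocks

We keep the setting of Layer 2, with $\rho_1=\rho\in(0,1]$ and $\rho_j=0$ for $j\ge2$. Mean absolute deviation is the classical alternative to variance (Ben-Tal and Hochman 1972), and it gives a different answer.

**Theorem 3 (When Censoring Is Costly).**

(a) Replace the variance bound by $\mathbb E\sum_t\gamma^t|\varepsilon_t|\le2\kappa/(1-\gamma)$, where $\kappa>0$. The oracle and censored minimax costs are, respectively,
$$\frac{\kappa}{1-\gamma}\,(h+b)\qquad\text{and}\qquad\frac{\kappa}{1-\gamma}\Big(h+\frac b{1-\gamma\rho}\Big).$$
The second is attained by $Y_0=\theta_0$ and $Y_t=\theta_t+\rho Z_{t-1}$, which treats sales as demand.

(b) Let the shocks be i.i.d. with a known, nondegenerate, mean-zero distribution. The ratio of the optimal censored cost to the optimal oracle cost has supremum $1/(1-\gamma\rho)$ over all such distributions.

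The proof is in Appendix D. The hard distributions have rare surges spread over many orders of magnitude, so a stockout says almost nothing about the size of the surge. A variance bound makes such surges too expensive for nature. Thus the gap observed by Gundem and Qi (2025) can be large for a particular distribution, even when the two worst-case values are equal.

## 5 Conclusion

Under a conditional mean model and a pooled variance bound, censoring costs nothing in joint pricing and inventory control with first-order demand. One imputed demand per product attains the oracle's guarantee. For perishable products, the gain of the forecast filter determines how far this extends to longer memory.

We have taken the mean model and the variance bound as inputs and have not proposed estimators for them. Two control questions also remain open. One is the exact boundary in Theorem 2 for fixed $(b,h)$ and higher-order demand. The other is whether $G_\infty\le1$ suffices for higher-order demand when prices are optimized and inventory carries over.

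## Appendix A: Organization of the Appendix

Appendices B–D prove the theorems, and Appendix E proves the lemmas. Spaces of probability measures carry the weak topology. We use three standard results.

* **Minimax** (Sion 1958). A continuous function on a product of compact convex sets, convex in one argument and concave in the other, has a saddle point.
* **Selection** (Bertsekas and Shreve 1978, Proposition 7.33). Let $X$ be metrizable, $Y$ compact metrizable and $E\subseteq X\times Y$ closed. A lower semicontinuous function on $E$ has a minimizer on each nonempty section $E_x$, which can be chosen as a Borel function of $x$.
* **Disintegration** (ibid., Proposition 7.27). A Borel kernel on a product of Borel spaces factors into its first marginal and a jointly Borel conditional kernel. This makes Step 3 of Algorithm 1 well defined.

## Appendix B: Proof of Theorem 1

Write $v(\phi)=V_\phi(w_0,d_0)$.

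**Step 1: Upper bound for the oracle.** Fix $\pi\in\Pi_{\rm oracle}$, and let $j(y)=\inf\{J(\pi,\nu):S(\pi,\nu)\le y\}$ for $y\ge0$. Zero shocks are feasible, so $|j|\le R_{\max}/(1-\gamma)$. The function $j$ is nonincreasing. It is also convex, because nature can use its seed to mix two demand laws.

Let $-\phi\le0$ be a subgradient of $j$ at $\bar S>0$. Then $\phi\bar S\le j(0)-j(\bar S)$, so $\phi\le2R_{\max}/\sigma^2$. For the law $\nu_\phi$ of Lemma 1(b), write $y=S(\pi,\nu_\phi)$. We obtain

$$\underline J(\pi)=j(\bar S)\le j(y)+\phi(y-\bar S)\le J(\pi,\nu_\phi)+\phi y-\phi\bar S\le v(\phi)-\phi\bar S.$$

**Step 2: Lower bound for censored policies.** Lemma 3 gives
$$\underline J(\pi_{\phi,L})\ge V_{\phi,L}(w_0,d_0)-\phi\bar S$$
for all $\phi,L\ge0$. The right side increases to $v(\phi)-\phi\bar S$. Since $\Pi\subseteq\Pi_{\rm oracle}$, Step 1 now gives both equalities, with a supremum over $\phi$.

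**Step 3: Attainment.** Lemmas 1(b) and 3 show that $v(\phi)=\sup_{\pi\in\Pi}\inf_\nu(J+\phi S)$. Since $S$ is uniformly bounded, $v$ is Lipschitz. The supremum over $\phi$ is therefore attained. The remaining claims follow from Step 2 and Lemma 1(c). ∎

## Appendix C: Proof of Theorem 2

Set
$$\phi=\frac{\sqrt{bh}}{2\sigma},\qquad x_+=\frac b{2\phi},\qquad x_-=-\frac h{2\phi},\qquad s=\frac{x_++x_-}2,$$
and let $r(x)=\min\{|x-x_+|,|x-x_-|\}$. *Scarf's law* puts mass $p$ on $x_+$ and mass $1-p$ on $x_-$. It has mean zero and variance $\sigma^2$. Write $(\rho*e)_t=\sum_{j=1}^t\rho_je_{t-j}$.

**Step 1: A cost identity and the oracle's value.** Expanding the squares separately for $x\ge s$ and $x\le s$ gives
$$\ell(x-s)=\phi\big(\sigma^2+x^2-r(x)^2\big).$$
For any policy, put $u_t=\mu_t+s-Y_t$, so that $D_t-Y_t=u_t+\varepsilon_t-s$. Let $\mathbb E_t$ denote expectation given the seeds and the history before $D_t$. Then

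$$\mathbb E_t\,\ell(D_t-Y_t)=\phi\big(\sigma^2+\mathbb E_t\varepsilon_t^2+\Gamma_t\big),\qquad \Gamma_t=u_t^2-\mathbb E_t\,r(u_t+\varepsilon_t)^2. \tag{8}$$

Note that $c^*=2\phi\bar S$. The oracle can take $u_t=0$, which gives $\Gamma_t\le0$ and cost at most $c^*$. If $\varepsilon_t$ follows Scarf's law, then $r(u_t+\varepsilon_t)\le|u_t|$, so $\Gamma_t\ge0$. Hence every policy costs at least $c^*$ against i.i.d. shocks with that law.

**Step 2: Parts (a) and (b).** Under rule (7), let $e_t=D_t-\widehat D_t$. Then $u_t=(\rho*e)_t$. Without a stockout, $e_t=0$. With a stockout, $u_t+\varepsilon_t>s$ and $e_t=u_t+\varepsilon_t-x_+$. In both cases $|e_t|\le r(u_t+\varepsilon_t)$. By induction, all these variables are square integrable.

Apply Parseval's identity to the sequence $\gamma^{t/2}e_t\,\mathbb I[t\le T]$. On every path and for every $T$,

$$\sum_{t\le T}\gamma^t(\rho*e)_t^2\le G_\infty^2\sum_{t\le T}\gamma^te_t^2. \tag{9}$$

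If $G_\infty\le1$, it follows that $\mathbb E\sum_{t\le T}\gamma^t\Gamma_t\le0$. Summing (8) and letting $T\to\infty$ bounds the cost by $c^*$. The lower bound in Step 1 used i.i.d. shocks, so (a) follows.

For (b), define $u_t$ and $\varepsilon_t$ using the true conditional mean. Then $u_t=(\rho*e)_t+\delta_t$, and the bound on $|e_t|$ is unchanged. In the norm $\|e\|^2=\mathbb E\sum_{t\le T}\gamma^te_t^2$, inequality (9) and Cauchy–Schwarz give
$$\|u\|^2\le\big(G_\infty\|e\|+\|\delta\|\big)^2\le\|e\|^2+\frac{\|\delta\|^2}{1-G_\infty^2}.$$
Substituting in (8) proves (b).

**Step 3: A consequence of free censoring.** Suppose, contrary to (c), that censored policies $\pi_n$ have finite worst-case costs tending to $c^*$. For $y\ge0$, let
$$c_n(y)=(1-\gamma)\sup\{\mathrm{Cost}(\pi_n,\nu):(1-\gamma)S(\pi_n,\nu)\le y\}.$$
Mixing demand laws shows that $c_n$ is concave. It is nonnegative and finite at $\sigma^2$, so it is finite everywhere. Step 1 gives $c_n(y)\ge\sqrt{bhy}$.

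Let $\phi_n$ be a supergradient of $c_n$ at $\sigma^2$. Then
$$\sqrt{bhy}\le\sigma\sqrt{bh}+o(1)+\phi_n(y-\sigma^2)\qquad\text{for all }y\ge0.$$
Taking $y$ close to $\sigma^2$ on each side shows that $\phi_n\to\phi$. Thus any demand law with uniformly bounded shocks satisfies $\mathrm{Cost}(\pi_n,\nu)\le\phi\bar S+\phi S(\pi_n,\nu)+o(1)$. By (8), for every such law,

$$\limsup_{n\to\infty}\ \mathbb E^{\pi_n,\nu}\sum_t\gamma^t\Gamma_t\le0. \tag{10}$$

For these laws $\Gamma_t$ is uniformly bounded below, by (8) and $\ell\ge0$.

**Step 4: The policies are determined on Scarf's paths.** Fix $t$. Let nature use Scarf's law in every period except $t$. Let $\tilde u_t$ be the projection of $u_t$ onto $[x_-,x_+]$. In period $t$, nature uses the mean-zero law on $\{x_--\tilde u_t,\ x_+-\tilde u_t\}$. Then
$$\Gamma_t\ge u_t^2-(u_t-\tilde u_t)^2\ge\tilde u_t^2,$$
and all other terms in (10) are nonnegative. Hence $u_t\to0$ in probability as $n\to\infty$ when the earlier shocks follow Scarf's law.

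Fix a horizon $T$. For a shock path $v\in\{x_-,x_+\}^T$, let $D_t^v$, $\mu_t^v$ and $Y_t^v$ be the resulting demands, means and stock levels under $\pi_n$. There are finitely many such paths. Each has positive probability under Scarf's law, independently of the policy's seed. Therefore
$$\zeta_n:=\max_{v,\ t<T}|\mu_t^v+s-Y_t^v|\to0\quad\text{in probability}.$$
The variable $\zeta_n$ depends only on the policy's seed.

**Step 5: A perturbation hidden behind stockouts.** Fix real numbers $\psi_0,\dots,\psi_{T-1}$ and a small $\eta>0$. For $t<T$, nature draws $v_t\in\{x_-,x_+\}$ and sets
$$D_t=D_t^v+e_t,\qquad e_t=\eta\psi_t\,\mathbb I[v_t=x_+].$$
The shock is $\varepsilon_t=v_t+e_t-(\rho*e)_t$. It has conditional mean zero if
$$\Pr(v_t=x_+\mid\text{past})=\frac{(\rho*e)_t-x_-}{x_+-x_-+\eta\psi_t}=p+O(\eta),$$
which is a valid probability for small $\eta$. From period $T$ onward, nature uses Scarf's law. These shocks are bounded and independent of the policy's seed.

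Suppose $\zeta_n+\eta\max_t|\psi_t|<(x_+-x_-)/2$. By induction on $t<T$, the firm sees exactly what it would see on the unperturbed path $v$. Indeed, if $v_t=x_-$, then $D_t=D_t^v$. If $v_t=x_+$, both $D_t$ and $D_t^v$ exceed $Y_t^v$. It follows that
$$|u_t-(\rho*e)_t|\le\zeta_n,\qquad r(u_t+\varepsilon_t)\le|e_t|+\zeta_n.$$
For small $\eta$, the event on which this holds has probability tending to one. Since $\Gamma_t$ is bounded below, and nonnegative for $t\ge T$, inequality (10) implies
$$\mathbb E\sum_{t<T}\gamma^t\big[(\rho*e)_t^2-e_t^2\big]\le0.$$

Divide by $\eta^2$ and let $\eta\to0$. The indicators $\mathbb I[v_t=x_+]$ converge in law to independent Bernoulli$(p)$ variables, so

$$\sum_{t<T}\gamma^t\Big[p^2|(\rho*\psi)_t|^2+p(1-p)\sum_{j=1}^t\rho_j^2|\psi_{t-j}|^2-p|\psi_t|^2\Big]\le0. \tag{11}$$

This holds for every $T$ and every real $\psi$. Adding the inequalities for the real and imaginary parts extends it to complex $\psi$.

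Take $\psi_t=\gamma^{-t/2}z^{-t}$, where $z$ attains the maximum defining $G_\infty$. As $t\to\infty$, the $t$-th term of (11) tends to $p\,[\,pG_\infty^2+(1-p)G_2^2-1\,]>0$. This contradicts (11) for large $T$ and proves (c).

Finally, if $G_\infty>1$, the condition in (c) holds for $p$ close to one. For first-order demand, $G_\infty^2=G_2^2=\gamma\rho^2$. These facts give the last two claims. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Upper bounds and the oracle's value.** For $s\in\mathbb R$, let $Y_t=\theta_t+\rho Z_{t-1}+s$, with $Z_{-1}=0$. Let $e_t=D_t-Z_t$ be the lost sales, with $e_{-1}=0$. Then $D_t-Y_t=\rho e_{t-1}+\varepsilon_t-s$. Hence
$$e_t\le\rho e_{t-1}+(\varepsilon_t-s)^+,\qquad (Y_t-D_t)^+\le(s-\varepsilon_t)^+.$$
Summing over $t$ gives

$$\mathrm{Cost}\le\mathbb E\sum_t\gamma^t\Big[h(s-\varepsilon_t)^++\frac b{1-\gamma\rho}(\varepsilon_t-s)^+\Big]. \tag{12}$$

For (a), take $s=0$ and use $\mathbb E\varepsilon_t^+=\mathbb E(-\varepsilon_t)^+=\mathbb E|\varepsilon_t|/2$. This gives the upper bound for censored policies.

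The oracle guarantees $\kappa(h+b)/(1-\gamma)$ by stocking $\mu_t$. It cannot do better against i.i.d. shocks equal to $\pm M$ with probability $\kappa/M$ each and zero otherwise. For large $M$, the optimal safety stock under this law is zero.

For (b), the oracle's optimal cost is $\min_s\mathbb E\,\ell(\varepsilon_0-s)/(1-\gamma)$. Using its minimizer in (12) bounds the ratio by $1/(1-\gamma\rho)$.

**Step 2: Surges at many scales.** Fix integers $N>T\ge1$ and $\kappa'\in\{0,\kappa\}$. For large $M$, let $\xi_t$ be i.i.d. with
$$\Pr(\xi_t=M^k)=\frac\kappa{NM^k}\quad(k=1,\dots,N),\qquad\Pr(\xi_t=-M)=\frac{\kappa'}M,$$
and $\xi_t=0$ otherwise. Set $\varepsilon_t=\xi_t-\mathbb E\xi_t$. We claim that

$$\liminf_{M\to\infty}\ \inf_{\pi\in\Pi}\mathrm{Cost}\ge\sum_{t<T}\gamma^t\Big[h\kappa'+b\kappa\Big(1-\frac TN\Big)\sum_{i=0}^t\rho^i\Big]. \tag{13}$$

By conditioning on the seed, it suffices to consider deterministic policies. By (12), we may assume that their costs are bounded uniformly in $M$. Measure demand and stock relative to the demand path on which every $\xi_t$ is zero. The constants below do not depend on $M$.

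Let $E_0$ be the event that $\xi_0=\dots=\xi_{T-1}=0$. Its probability tends to one, so bounded cost forces $Y_t=O(1)$ on $E_0$ for $t<T$.

For $j<T$ and $1\le k\le N$, let $E_{j,k}$ be the event that $\xi_j=M^k$ is the only nonzero value before time $T$. Its probability is $(1+o(1))\kappa/(NM^k)$. Bounded cost therefore forces $Y_t=O(M^k)$ on $E_{j,k}$ for $t<T$. Put $E_{j,0}=E_0$.

We show by induction on $i$, for $j+i<T$, that the observations before period $j+i$ agree on all $E_{j,k}$ with $k\ge i$. This is clear for $i=0$. If it holds for $i$, then $Y_{j+i}$ has a common value on these events. Evaluating it on $E_{j,i}$ shows that this value is $O(M^i)$. For $k\ge i+1$ and large $M$, the demand $\rho^iM^k$ exceeds it. All these events then produce the same stockout observation, which completes the induction.

Consequently, on $E_{j,k}$ with $k\ge T$, the lost sales in period $t\in[j,T)$ are $(1+o(1))\rho^{t-j}M^k$. Also, with probability $(1+o(1))\kappa'/M$, the only nonzero value before time $T$ is $\xi_t=-M$. The stock in period $t$ is then the same as on $E_0$, so the leftover is $M+O(1)$. All these events are disjoint. Adding their costs proves (13).

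**Step 3: Conclusion.** Let $N\to\infty$ and then $T\to\infty$. The right side of (13) tends to
$$\frac1{1-\gamma}\Big(h\kappa'+\frac{b\kappa}{1-\gamma\rho}\Big).$$
For $\kappa'=\kappa$, we have $\mathbb E|\varepsilon_t|=2\kappa$, which proves (a). For $\kappa'=0$, the oracle pays $b\kappa/(1-\gamma)$ by stocking for the outcome $\xi_t=0$. This proves (b). ∎

## Appendix E: Proof of Lemmas

### E.1 Proof of Lemma 1

(a) By compactness and weak continuity of $K$, system (3) defines an operator on the continuous functions on $\mathcal W\times\mathcal D$. This operator is a monotone $\gamma$-contraction in the supremum norm, and it increases with $L$. Its unique fixed point therefore increases with $L$.

Taking $x=\mu$ in (3) gives $Q\le U(w,a,\mu)$, so $V_{\phi,L}\le R_{\max}/(1-\gamma)$. Taking $\lambda=0$ gives $V_{\phi,L}\ge-M_\phi$.

(b) Let $U_L$ be the function $U$ associated with $V_{\phi,L}$. By monotone convergence, $U_L$ increases to the function $U_\infty$ associated with $V_\phi$. Thus $U_\infty$ is bounded and lower semicontinuous.

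Fix $(w,d,a)$ and write $\mu=\mu(w,a,d)$. For a probability measure $F$ on $\mathcal D$ with mean $\bar F$, define
$$H_L(F)=\int\big(U_L(w,a,x)+\phi\|x\|^2\big)F(dx)-\phi\|\mu\|^2+L\|\bar F-\mu\|.$$
Replace the minimum over $x$ in (3) by a minimum over $F$ and apply the minimax theorem. This gives
$$\min_FH_L(F)=\max_{\lambda\in\Lambda_L}Q(w,d;a,\lambda)\le V_\phi(w,d).$$

The sets $\{F:H_L(F)\le V_\phi(w,d)\}$ are therefore nonempty, compact and decreasing in $L$. A measure $F$ in their intersection has mean $\mu$, because the $U_L$ are uniformly bounded. By monotone convergence, it satisfies

$$\int\big(U_\infty(w,a,x)+\phi\|x-\mu\|^2\big)F(dx)\le V_\phi(w,d). \tag{14}$$

The left side is lower semicontinuous in $(w,d,a,F)$, and the constraint $\bar F=\mu$ is closed. The selection theorem gives a Borel minimizer, which satisfies (14) and defines $\nu_\phi$. Under this law and any oracle policy,
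$$\mathbb E\big[R_t+\phi\|\varepsilon_t\|^2+\gamma V_\phi(W_{t+1},D_t)\big]\le\mathbb E\,V_\phi(W_t,D_{t-1}).$$
Multiplying by $\gamma^t$ and summing proves (b).

(c) For $\lambda\ne0$, taking $x=\mu+r_0\lambda/\|\lambda\|$ in (3) gives $Q\le M_\phi-r_0\|\lambda\|$. Since $V_{\phi,L}\ge-M_\phi$, every maximizer has $\|\lambda\|\le2M_\phi/r_0$. For each $L\ge2M_\phi/r_0$, the function $V_{\phi,L}$ thus solves (3) with radius $2M_\phi/r_0$. Uniqueness completes the proof. ∎

### E.2 Proof of Lemma 2

By Assumption 1, $K(\cdot\mid w,a,x)$ is the same measure for all $x\in I$. Let $\mathcal Q$ be the compact convex set of measures on $\mathcal W\times\mathcal A\times\Lambda_L$ with this first marginal.

The function $f$ is continuous on $I\times\mathcal Q$ and affine in $q$. It is convex in $x$, by (4) and because the reward is affine on $I$. It therefore has a saddle point $(\widehat D,q)$. A Borel selection of maximizers of $Q(w',x;\cdot,\cdot)$ shows that
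$$\max_{q'\in\mathcal Q}f(x,q')=g(x;w,a,\lambda)\qquad\text{for }x\in I.$$
Hence $f(x,q)\ge f(\widehat D,q)=g(\widehat D;w,a,\lambda)$ for all $x\in I$, which is (5).

Now take any pair $(\widehat D,q)\in I\times\mathcal Q$ satisfying (5). Then $g(x)\ge f(x,q)\ge g(\widehat D)$ on $I$, so $\widehat D$ minimizes $g$ there. Taking $x=\widehat D$ gives
$$\int\big[V(w',\widehat D)-Q(w',\widehat D;a',\lambda')\big]\,dq=0.$$
The integrand is nonnegative, so $(a',\lambda')$ is $q$-almost surely a maximizer.

It remains to check measurability. The conditions $\widehat D\in I$, the marginal constraint and (5) are all preserved under limits of $(w,a,\lambda,I,\widehat D,q)$. For (5), this uses joint continuity of $f$ and $g$, and the fact that each point of a Hausdorff limit is a limit of points of the approximating sets. The selection theorem, applied to the zero function on this closed set, gives a Borel choice. ∎

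### E.3 Proof of Lemma 3

Let $Q_t=Q(W_t,D_{t-1};A_t,\lambda_t)$, evaluated at the *true* previous demand. Then $Q_0=V_{\phi,L}(w_0,d_0)$, and the $Q_t$ are uniformly bounded.

Condition on the history through $D_t$, including past multipliers. Since $D_t\in I_t$, the state $W_{t+1}$ has the first marginal of $q_t$ as its law. The triple $(W_{t+1},A_{t+1},\lambda_{t+1})$ therefore has law $q_t$. Applying (5) at $x=D_t$ gives

$$\begin{aligned}
\mathbb E\big[R_t+\phi\|D_t\|^2-\langle\lambda_t,D_t\rangle+\gamma Q_{t+1}\big]
&\ge\mathbb E\min_{x\in\mathcal D}g(x;W_t,A_t,\lambda_t)\\
&=\mathbb E\big[Q_t-\langle\lambda_t,\mu_t\rangle+\phi\|\mu_t\|^2\big].
\end{aligned}$$

Substituting $D_t=\mu_t+\varepsilon_t$, we obtain
$$\mathbb E\big[R_t+\phi\|\varepsilon_t\|^2+\gamma Q_{t+1}\big]\ge\mathbb E\,Q_t+\mathbb E\langle\lambda_t-2\phi\mu_t,\varepsilon_t\rangle.$$

Both $\lambda_t$ and $\mu_t$ are fixed before $D_t$ is drawn, so the last term is zero. If the conditional mean of $\varepsilon_t$ only has norm at most $\delta$, that term is at least $-(L+2\phi D_{\max})\delta$. Multiplying by $\gamma^t$ and summing proves both claims. ∎
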